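# Gradient normalization and improper limits of the multiple-gradient descent algorithm (MGDA)

Claude

*Autonomous unpublished manuscript*

*Normalisation des gradients et limites impropres de l'algorithme MGDA*

**Abstract.** The MGDA leaves the scale factors of the gradients free. We ask which choices prevent it from ending at an improper Pareto point, where some criterion necessarily has zero weight.

Consider first a nondegenerate minimizer of one criterion, with Hessian condition number $\kappa$, at which the other criteria are not Pareto-stationary and have positive finite limiting scale factors. With the original step-size rule, an infinite sequence of iterates can converge to it only if $\kappa\ge 4R^2-1$, where $R$ is the asymptotic relative length of the scaled gradient of that criterion. This bound is sharp, and gives the threshold $3$ for unit gradients. With three criteria, all four normalizations originally proposed can give improper limits from an open set.

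We then prove that a normalization coupling the criteria succeeds for any $n\le N$ strongly convex $C^2$ criteria on $\mathbb R^N$. If the step is damped by a factor in $(0,1)$ outside a countable set, almost every starting point leads to a properly Pareto-optimal point. No normalization has this property if $n>N$, or without damping.

**Résumé.** Quelles normalisations empêchent MGDA d'aboutir à un point de Pareto impropre ? Nous obtenons un seuil optimal pour la convergence d'une suite infinie vers un minimum non dégénéré d'un seul critère. Pour $n\le N$ critères $C^2$ fortement convexes, une normalisation couplée conduit presque partout à un point propre, si le pas est amorti par un facteur de $]0,1[$ pris hors d'un ensemble dénombrable.

## Version française abrégée

Un point Pareto-stationnaire est dit *propre* si les coefficients de (3) peuvent tous être choisis strictement positifs. Le premier résultat permet de départager les normalisations (2).

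**Théorème 0.1.** *Soit $P$ un minimum non dégénéré de $J_1$, de conditionnement $\kappa$, non Pareto-stationnaire pour $J_2,\dots,J_n$. Si une suite infinie de MGDA non amorti converge vers $P$, et si $S_2,\dots,S_n$ ont des limites finies non nulles, alors $\kappa\ge4R^2-1$, où $R$ est défini par (4).*

Dès trois critères, chacune des formules (2) peut échouer sur un ouvert. Les facteurs couplés (9) y remédient.

**Théorème 0.2.** *Soient $n\le N$ critères $C^2$ fortement convexes, normalisés par (9). Pour tout amortissement $\theta\in\,]0,1[$ hors d'un ensemble dénombrable, et presque tout point initial, MGDA converge vers un point propre.*

## 1. Introduction: improper limits

Let $J_1,\dots,J_n\in C^2(\mathbb R^N)$, $n\ge2$, have gradients $g_i$ and Hessians $H_i$. At a design-point $Y$, Désidéri's algorithm [4] chooses scale factors $S_i>0$, sets $u_i=g_i/S_i$, and computes the minimum-norm element $\omega$ of the convex hull $\bar{\mathsf U}$ of the $u_i$. This element is characterized in $\bar{\mathsf U}$ by

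$$(u,\omega)\ge\|\omega\|^2\qquad(\forall u\in\bar{\mathsf U}).\tag{1}$$

The iteration stops if $\omega=0$. Otherwise $Y$ is replaced by $Y-\theta h\omega$, where $[0,h]$ is the largest interval on which all the functions $t\mapsto J_i(Y-t\omega)$ decrease. The original algorithm has $\theta=1$; we also allow a fixed damping factor $\theta\in(0,1)$.

Remark 3 of [4] observes that small gradients tend to dictate the direction. It proposes four remedies and leaves the choice open:

$$\text{(a) } S_i=\|g_i\|,\qquad \text{(b) } S_i=J_i,\qquad \text{(c) } S_i=\frac{\|g_i\|^2}{J_i},\qquad \text{(d) } S_i=\frac{\|g_i\|^2}{\max(\Delta_i,\delta)}.\tag{2}$$

Here $\delta>0$, and $\Delta_i$ is the decrease of $J_i$ in the preceding iteration (initially $0$). We propose to judge a normalization by the point that it delivers.

**Definition 1.1.** A *multiplier* at $P$ is a vector $\alpha$ such that

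$$\sum_i\alpha_ig_i(P)=0,\qquad\alpha_i\ge0,\qquad\sum_i\alpha_i=1.\tag{3}$$

A point that has a multiplier is *Pareto-stationary*. It is *proper* if some multiplier has all its components positive, and *improper* otherwise.

For convex criteria, the proper points are the properly Pareto-optimal points of Geoffrion [6], that is, those with bounded trade-offs. An improper point is one that could have been found after discarding a criterion. Our question is whether scale factors can keep the algorithm away from such points.

The convergence theory of common-descent methods, from Fliege and Svaiter [5] to the general framework of Hu, Ho and Yu [7], yields Pareto-stationarity and, under convexity assumptions, weak or ordinary Pareto-optimality. The same holds for the studies of unit gradients in [10,11]. In [3], scaling serves to improve the speed. The bargaining and fairness rules of [9,2] aim at balanced solutions, but their convergence theorems do not exclude improper limits. Minimizing a positively weighted sum does give a proper point, but may increase some criteria. We know of no published almost-everywhere guarantee of a proper limit for an iteration that decreases every criterion at every step.

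We shall use the following standard fact. The criteria are called *strongly convex* if $H_i\ge\mu I$ for some $\mu>0$.

**Lemma 1.2.** *Let the criteria be strongly convex. Suppose that the scale factors stay between positive constants along any subsequence converging to a non-stationary point. Then the iteration stops at, or converges to, a Pareto-stationary point.*

**Proof.** The iterates stay in a compact sublevel set, and all their accumulation points have the same criterion values. Near a non-stationary point, (1) bounds the slopes $(g_i,\omega)/\|\omega\|$ from below, so one step decreases $J_1$ by a fixed amount. Hence any accumulation point $P$ has a multiplier $\alpha$. Since $P$ is the only minimizer of $\sum\alpha_iJ_i$, there is no other accumulation point. □

The next section treats the case where a single criterion takes all the weight, and then arbitrary improper points.

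## 2. Main results

We begin with a local situation, which requires no convexity:

**(H)** $g_1(P)=0$, the matrix $H_1(P)$ is positive definite with condition number $\kappa$, and $P$ is not Pareto-stationary for $J_2,\dots,J_n$.

**Theorem 2.1.** *Assume (H) and $\theta=1$. Suppose that an infinite sequence of iterates $Y^k$ converges to $P$, and that $S_j^k$ has a limit in $(0,\infty)$ for each $j\ge2$. Let $\omega_0\neq0$ be the minimum-norm element of the convex hull $\mathsf V$ of the vectors $\lim_k u_j^k$ $(j\ge2)$, and put*

$$R=\liminf_{k\to\infty}\frac{\|u_1^k\|}{\|\omega_0\|}.\tag{4}$$

*Then $R$ is finite and $\kappa\ge4R^2-1$.*

**Proof.** We may assume $R>1/\sqrt2$. After multiplying all scale factors by one constant, $e=\omega_0$ is a unit vector. Put

$$y_k=Y^k-P,\qquad \hat y_k=\frac{y_k}{\|y_k\|},\qquad d_k=\frac{\omega^k}{\|\omega^k\|},\qquad c=\liminf\|\omega^k\|\le1.$$

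Then $y_k=\sum_{l\ge k}t_ld_l$ with $t_l>0$. Uniformly in $v\in\mathsf V$,

$$(v,d_k)\ge c-o(1),\qquad (v,\hat y_k)\ge c-o(1).\tag{5}$$

The first inequality follows from (1). If $c>0$, the second follows by summation, since $\sum_{l\ge k}t_l\ge\|y_k\|$. If $c=0$, it follows from $J_j(Y^k)\ge J_j(P)$.

Kantorovich's inequality for $H=H_1(P)$ states that $(Hy,y)\ge\gamma\|Hy\|\|y\|$, where $\gamma=2\sqrt\kappa/(\kappa+1)$. Hence

$$(u_1^k,\hat y_k)\ge(\gamma-o(1))\|u_1^k\|.\tag{6}$$

If $c>0$, then (5) shows that for large $k$ the criteria $J_2,\dots,J_n$ still have negative slope at the end of step $k$. The step is therefore stopped by $J_1$:

$$(u_1^{k+1},d_k)=0.\tag{7}$$

*We claim that $c\ge\gamma R$.* Suppose $c<\gamma R$. Write $\omega^k=a_ku_1^k+(1-a_k)v_k$, with $a_k\in[0,1]$ and $v_k$ in the convex hull of $u_2^k,\dots,u_n^k$. By (5) and (6),

$$\|\omega^k\|\ge(\omega^k,\hat y_k)\ge c+a_k\big[(\gamma-o(1))\|u_1^k\|-c\big]-o(1).$$

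For large $k$, the bracket exceeds a fixed positive multiple of $\|u_1^k\|$. Along a subsequence on which $\|\omega^k\|\to c$, we obtain $a_ku_1^k\to0$ and $a_k\to0$. Thus $\omega^k-v_k\to0$ on this subsequence, which forces $c=1$. Now (5) with $v=e$ gives $d_k\to e$ and $\hat y_k\to e$ for the whole sequence. Then (7) contradicts (6). This proves the claim; in particular $R<\infty$ and $c>0$.

*We claim next that $c^2\le1-1/(4R^2)$.* Choose a subsequence on which $u_1^{k+1}\to u$ with $\|u\|=R$. By (5) and (7), $(u,e)\le R\sqrt{1-c^2}$. If the claim failed, we would have $(u,e)<1/2$. With $b=1/(2R^2)\in(0,1)$, the minimality of $\|\omega^{k+1}\|$ would then give

$$c^2\le\|bu+(1-b)e\|^2<\frac b2+b(1-b)+(1-b)^2=1-\frac1{4R^2},$$

a contradiction.

Put $\kappa_*=4R^2-1>1$. The two claims give $4\kappa/(\kappa+1)^2\le4\kappa_*/(\kappa_*+1)^2$, that is, $\kappa\ge\kappa_*$. □

Above the threshold, convergence to $P$ can occur through a stable zigzag, akin to the one described by Akaike [1] for a single criterion.

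**Proposition 2.2.** *Let $N\ge2$, $n=2$, $\theta=1$, $R>1/\sqrt2$ and $\kappa>4R^2-1$. Use $S_1=\|g_1\|/R$ and $S_2=\|g_2\|$. Assume (H), with $H_1(P)$ having eigenvalue $1$ along $g_2(P)$ and $\kappa$ on the orthogonal complement. Then a nonempty open set of starting points gives infinite sequences converging to $P$. This persists, with the perturbed minimizer, under small $C^2$ perturbations of the criteria.*

**Proof.** Let $H=H_1(P)$ and $e=g_2(P)/\|g_2(P)\|$. Consider the homogeneous model

$$y'=y-\frac{(Hy,d)}{(Hd,d)}\,d,$$

where $d$ is the unit vector along the minimum-norm element of the segment $[RHy/\|Hy\|,e]$. Let $\phi$ be the angle between $Hy$ and $e$, and $\beta$ the angle between $d$ and $e$. When the minimum is interior to the segment,

$$R\cos(\phi-\beta)=\cos\beta,\qquad \frac{d\beta}{d\phi}=\frac{R\sin(\phi-\beta)}{R\sin(\phi-\beta)+\sin\beta}\in(0,1).$$

Put $\beta_*=\arcsin(1/(2R))<\pi/4$. At $\phi_*=\pi/2-\beta_*$ the minimum is interior, and $\beta=\beta_*$. In the plane of $e$ and $y$, with $e$ as first axis, the vector $Hy=(\sin\beta_*,\cos\beta_*)$ is sent to

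$$Hy'=\frac{\kappa-\kappa_*}{\kappa+\kappa_*}\,(\sin\beta_*,-\cos\beta_*),\qquad\kappa_*=\cot^2\beta_*=4R^2-1.$$

For $\phi$ near $\phi_*$, the vector $Hy'$ is orthogonal to $d$ and has a positive component along $e$. Hence $\phi'=\pi/2-\beta(\phi)$, which is a contraction near $\phi_*$.

For small $\varepsilon$, the model therefore maps the cone $\{y\ne0:|\phi-\phi_*|\le\varepsilon\}$ into its interior, and multiplies norms by a factor lying in a compact subinterval of $(0,1)$. On this cone the true iteration differs from the model by $o(\|y\|)$, because $J_2$ keeps decreasing and $J_1$ stops the step. A small truncation of the cone is thus invariant and attracted to $P$. By compactness, the same cone works for nearby $H$ and $e$. □

Repeating the criterion $J_2$ shows that the bound of Theorem 2.1 is sharp for every $n$. We can now compare the formulas (2).

**Corollary 2.3.** *Assume (H), $\theta=1$ and $J_j(P)>0$ for $j\ge2$. No infinite sequence of iterates converges to $P$ under*

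- *(a), if $\kappa<3$ (and $3$ cannot be increased);*
- *(b), if $J_1(P)=0$;*
- *(c), if $J_1(P)>0$;*
- *(d), in all cases.*

*In particular, for two positive strongly convex criteria, every infinite sequence generated with (c) or (d) and $\theta=1$ converges to a proper point.*

**Proof.** Along a sequence converging to $P$ we have $\Delta_j\to0$, so $S_j^k$ has a positive limit for $j\ge2$ in all four cases. In case (a), $R=1/\|\omega_0\|\ge1$, and Proposition 2.2 with $R=1$ gives sharpness. In the other cases $R=\infty$, since $\|g_1\|\asymp\|Y-P\|$ and $J_1-J_1(P)\asymp\|Y-P\|^2$.

For two strongly convex criteria, an improper point satisfies (H) up to an exchange of indices. Lemma 1.2 completes the proof. □

With more criteria, two of them may together exclude a third. None of the formulas (2) prevents this.

**Proposition 2.4.** *Let $N\ge3$, let $e_1,e_2$ be orthonormal, and let $J_i=1+\frac12\|Y-P_i\|^2$ with $P_1=e_1$, $P_2=-e_1$, $P_3=-e_2$. Let $\theta\in(0,1]$, and suppose that the scale factors stay between positive constants while the iterates remain near $0$, as those in (2) do. Then a nonempty open set of starting points leads to improper points.*

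**Proof.** Write $Y=xe_1+z$ with $z\perp e_1$. Take $Y$ small, with $(z,e_2)>\|z\|/2$. The minimum-norm element of $[u_1,u_2]$ has the form $\sigma(Y-Z)$, with $Z\in[P_1,P_2]$ and $\sigma$ between positive constants. The segment $[u_1,u_2]$ contains a bounded multiple of $z$, so $\|Y-Z\|\le C\|z\|$. Consequently

$$(g_3,Y-Z)=(Y,Y-Z)+(e_2,z)\ge\|z\|/4.$$

Since $\|Y-Z\|^2=O(\|z\|^2)$, (1) shows that $\omega=\sigma(Y-Z)$.

The next iterate is $Y'=Y-s(Y-Z)$ with $s=\theta h\sigma$. We have $s\le1$, because $Z$ minimizes a convex combination of $J_1$ and $J_2$. Also $s$ is bounded away from $0$, because (1) and $H_i=I$ give $h\ge\min_iS_i$. Thus

$$z'=(1-s)z,\qquad \|Y'-Y\|\le C(\|z\|-\|z'\|).$$

The iterates stay near $0$, and reach or converge to a point of $[P_1,P_2]$. There, every multiplier has $\alpha_3=0$. □

We therefore let each scale factor depend on all the gradients. Fix $p\in(0,1)$, and define

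$$\mathsf C_Y=\{d:(g_i(Y),d)\ge0\ \ \forall i\},\qquad \Phi_Y(d)=\sum_i\frac{(g_i(Y),d)^{1-p}}{1-p}-\frac{\|d\|^2}2.\tag{8}$$

Let $d(Y)$ be the unique maximizer of the strictly concave function $\Phi_Y$ on $\mathsf C_Y$. This is the FairGrad direction of Ban and Ji [2], with fairness exponent $p$. Our contribution concerns the limits that it produces.

The function $s^{1-p}$ has infinite slope at $0$. Hence $(g_i,d(Y))>0$ whenever $(g_i,\cdot)$ does not vanish identically on $\mathsf C_Y$. On the open set $\Omega$ of non-stationary points this holds for all $i$. There we define $S_i$ by the first relation below; the second is the optimality condition:

$$S_i=(g_i,d)>0,\qquad d=\sum_iS_i^{-p}g_i.\tag{9}$$

It follows that $(u_i,d)=1$, $d=\sum S_i^{1-p}u_i$ and $\|d\|^2=\sum S_i^{1-p}$. So $d$ is bounded on bounded sets, and (1) gives $\omega=d/\|d\|^2$.

From now on, steps are measured along $d$. The MGDA with the scale factors (9) is the map

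$$F(Y)=Y-\theta h\,d,\qquad h=\min_ih_i,\qquad\text{where }(g_i(Y-h_id),d)=0.$$

An index $i$ is called *blocking* at $Y$ if $h_i(Y)=h(Y)$.

**Until the end of the proof of Theorem 2.7, the criteria are strongly convex and $0<\theta<1$.** By the implicit function theorem, $d$, $h_i$ and $F_i(Y)=Y-\theta h_id$ are $C^1$ on $\Omega$. Since $(g_i(F(Y)),d(Y))>0$ for all $i$, we have $F(\Omega)\subset\Omega$. By Lemma 1.2, every orbit converges to a Pareto-stationary point.

Let $P$ be improper, and put

$$e=d(P),\qquad T=\{i:(g_i(P),e)=0\}.$$

Every multiplier at $P$ is supported in $T$. Conversely, if $i\in T$, then $(g_i(P),\cdot)$ vanishes on $\mathsf C_P$, and Farkas' lemma gives a multiplier with $\alpha_i>0$. Since an average of multipliers is a multiplier and $P$ is improper, some index lies outside $T$. In particular, $e\ne0$.

We first show that $P$ can be approached from one direction only.

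**Lemma 2.5.** *If an orbit $Y^k$ in $\Omega$ converges to the improper point $P$, then $(Y^k-P)/\|Y^k-P\|\to e/\|e\|$.*

**Proof.** Define $y_k$ and $\hat y_k$ as before. Put $d_k=d(Y^k)$ and $\Lambda=\liminf\Phi_{Y^k}(d_k)$. Strong convexity and $J_i(Y^k)\ge J_i(P)$ give the first inequality below; the second holds for some constant $L$:

$$(g_i(Y^k),\hat y_k)\ge\frac\mu2\|y_k\|,\qquad(g_i(Y^k),e)\ge(g_i(P),e)-L\|y_k\|.$$

Therefore

$$(g_i(Y^k),\hat y_k+\varepsilon e)\ge\varepsilon(g_i(P),e)\ge0\qquad\Big(0\le\varepsilon\le\frac\mu{2L}\Big).\tag{10}$$

For a fixed $\varepsilon>0$, the middle term is positive when $i\notin T$. Testing $\Phi_{Y^k}$ on a small fixed multiple of $\hat y_k+\varepsilon e$ thus shows that $\Lambda>0$.

All accumulation points of $(d_k)$ lie in the compact convex set

$$K=\{d\in\mathsf C_P:\Phi_P(d)\ge\Lambda\},$$

which does not contain $0$. Write $y_k=\sum_{l\ge k}t_ld_l$ with $t_l>0$. A linear form separating $K$ from $0$ shows that $\tau_k=\sum_{l\ge k}t_l$ is finite. By convexity, the distance from $v_k=y_k/\tau_k$ to $K$ tends to $0$.

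Take a subsequence on which $\Phi_{Y^k}(d_k)\to\Lambda$ and $v_k\to v\in K$. By (10), $(1-\eta)v_k+\eta e\in\mathsf C_{Y^k}$ for a small fixed $\eta>0$. Passing to the limit gives

$$\Lambda\ge\Phi_P((1-\eta)v+\eta e)\ge(1-\eta)\Lambda+\eta\,\Phi_P(e).$$

Thus $\Lambda\ge\Phi_P(e)$, so $K=\{e\}$, and the whole sequence $v_k$ tends to $e$. □

Near this direction, $F$ contracts along $e$ but hardly at all across it. The next lemma expresses this in terms of volume.

**Lemma 2.6.** *If $P$ is improper, then for all sufficiently large integers $m$ the open truncated cone*

$$\Gamma_m(P)=\Big\{P+y:\ 0<\|y\|<\frac1m,\ \ \Big\|\frac y{\|y\|}-\frac e{\|e\|}\Big\|<\frac1m\Big\}$$

*lies in $\Omega$, and $F$ is injective on it. At each of its points, every blocking index $i$ satisfies*

$$\det DF_i(Y)\ge\left(\frac{\|F(Y)-P\|}{\|Y-P\|}\right)^{3/2}.\tag{11}$$

**Proof.** We derive estimates along an arbitrary sequence $Y=P+\tau(e+o(1))$ with $\tau\downarrow0$. They then hold uniformly on $\Gamma_m(P)$ as $m\to\infty$. Put $b_i=(H_i(P)e,e)>0$.

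*The direction.* We have $(g_i(Y),e)=(g_i(P),e)+\tau b_i+o(\tau)>0$ for all $i$. Thus $Y\in\Omega$ and $\Phi_Y(d(Y))\ge\Phi_Y(e)\to\Phi_P(e)$. Every accumulation point of $d(Y)$ therefore maximizes $\Phi_P$ on $\mathsf C_P$, so $d(Y)\to e$. For $i\notin T$, both $S_i$ and $h_i$ are bounded away from $0$.

*The scale factors.* Let $\mathsf M=\{\nu\in\mathbb R^T:\sum\nu_ig_i(P)=0\}$. For fixed $\nu\in\mathsf M$, Taylor's formula gives

$$\sum_{i\in T}\nu_ig_i(Y)=O(\tau),\qquad\frac1\tau\sum_{i\in T}\nu_iS_i\to\sum_{i\in T}\nu_ib_i.\tag{12}$$

Taking for $\nu$ a multiplier that is positive on $T$, we get $S_i=O(\tau)$ for $i\in T$.

Suppose that $\min_iS_i=o(\tau)$ along a subsequence. Normalize the vector $(S_i^{-p})$ to have sum $1$. By (9) and the boundedness of $d$, a further subsequence converges to a multiplier $\alpha$ at $P$. On the support of $\alpha$ we have $S_i=O(\min_jS_j)=o(\tau)$, which contradicts (12) for $\nu=\alpha$. Hence $S_i\asymp\tau$ for $i\in T$.

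For these indices, strong convexity gives $h_i=O(\tau)$, and then $h_i=S_i/(b_i+o(1))$. So all blocking indices lie in $T$. Using (12) with a multiplier once more, we find a constant $c>0$ such that

$$c\le h/\tau\le1+o(1).\tag{13}$$

*The derivatives.* Let a dot denote differentiation with respect to $Y$ in a fixed direction $v$, and put $w_i=pS_i^{-1-p}$. From (9),

$$\dot d=\sum_iS_i^{-p}H_iv-\sum_iw_i\dot S_ig_i,\qquad\dot S_i=(H_iv,d)+(g_i,\dot d).\tag{14}$$

Take the scalar product of the first equation with $\dot d$, and substitute the second. The Cauchy–Schwarz inequality then gives

$$\|\dot d\|^2+\sum_iw_i\dot S_i^2\le\Big\|\sum_iS_i^{-p}H_iv\Big\|^2+\sum_iw_i(H_iv,d)^2=O(\tau^{-1-p}).$$

Since $p<1$, it follows that

$$\tau\dot d\to0,\qquad\dot S_i=O(1)\ \ (i\in T),\qquad\tau\dot S_i\to0\ \ (i\notin T).\tag{15}$$

Now take $v=e$. Pass to any subsequence on which $S_i/\tau\to s_i>0$ and $\dot S_i\to\sigma_i$ for $i\in T$. By (12), (14) and (15), every $\nu\in\mathsf M$ satisfies

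$$\sum\nu_i\sigma_i=\sum\nu_ib_i=\sum\nu_is_i.$$

Thus $\sigma-s\perp\mathsf M$.

Multiply the second equation of (9) by $\tau^p$, and the first equation of (14) by $\tau^{1+p}$. In the limit, both $(s_i^{-p})_{i\in T}$ and $(s_i^{-1-p}\sigma_i)_{i\in T}$ belong to $\mathsf M$. Their difference is therefore orthogonal to $\sigma-s$:

$$\sum_{i\in T}s_i^{-1-p}(\sigma_i-s_i)^2=0.$$

Hence, in the direction $e$, we have $\dot S_i=S_i/\tau+o(1)$ for $i\in T$.

For $i\in T$ and any fixed $v$, differentiate $(g_i(Z),d)=0$, where $Z=Y-h_id$:

$$\big(H_i(Z)(v-h_i\dot d-\dot h_id),d\big)+(g_i(Z),\dot d)=0.$$

Since $g_i(Z)=g_i(Y)+O(\tau)$, (14) and (15) reduce this to $(b_i+o(1))\dot h_i=\dot S_i+o(1)$. Every blocking index therefore satisfies

$$DF_i=I-\theta\,e\,\nabla h_i^{\mathsf T}+o(1),\qquad\nabla h_i=O(1),\qquad(\nabla h_i,e)=h/\tau+o(1).\tag{16}$$

*Conclusion.* Both $\det DF_i$ and $\|F(Y)-P\|/\|Y-P\|$ equal $1-\theta h/\tau+o(1)$. By (13), this quantity stays in a compact subinterval of $(0,1)$. This proves (11).

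Finally, $\Gamma_m(P)$ is convex for large $m$. Integrating along a segment in it gives $F(Y')-F(Y)=A(Y'-Y)$, where $A$ is an average of matrices of the form (16). So $A=I-\theta ea^{\mathsf T}+o(1)$, with $a$ bounded and $(a,e)\le1+o(1)$. Then $\det A\ge1-\theta-o(1)>0$, which proves injectivity. □

We can now prove the global result. It requires no genericity of the criteria and no assumption on the rank of the gradients.

**Theorem 2.7.** *Let $J_1,\dots,J_n$ be strongly convex $C^2$ criteria on $\mathbb R^N$, with $2\le n\le N$, and let $0<p<1$. For all but countably many $\theta\in(0,1)$, the MGDA with the scale factors (9) converges to a properly Pareto-optimal point from Lebesgue-almost every starting point.*

**Proof.** Write $|\cdot|$ for Lebesgue measure. The map $\alpha\mapsto\operatorname{Argmin}\sum\alpha_iJ_i$ is Lipschitz on the unit simplex. Its image is $\mathbb R^N\setminus\Omega$, which is therefore null. The improper points lie in the image $\Sigma$ of the boundary of the simplex. This boundary has dimension $n-2\le N-2$, so

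$$\big|\{Y:\operatorname{dist}(Y,\Sigma)\le r\}\big|\le Cr^2\qquad(0<r\le1).\tag{17}$$

Let $B\subset\Omega$ be the set of points whose orbit has an improper limit $P$. Let $B_m\subset B$ consist of those whose whole orbit lies in $\Gamma_m(P)$, this cone having the properties in Lemma 2.6. By Lemmas 2.5 and 2.6,

$$B=\bigcup_{k,m}F^{-k}(B_m).\tag{18}$$

These sets are Borel. Indeed, the proper points form a $\sigma$-compact set. The vertex and axis of the cone are pointwise limits of Borel functions of the starting point. The properties in Lemma 2.6 are closed conditions on the vertex and axis, because the cone is open.

*Each $B_m$ is null.* We have $F(B_m)\subset B_m$. Two points of $B_m$ with the same image have the same limit, so they lie in the same cone and coincide. Thus every $F^k$ is injective on $B_m$.

For $Y\in B_m$, write $y_k=F^k(Y)-P$. Partition $B_m$ according to the smallest blocking index at each of the first $k$ steps. On each piece, $F^k$ agrees with a $C^1$ map. By (11), the Jacobian determinant of this map is at least $(\|y_k\|/\|y_0\|)^{3/2}\ge\|y_k\|^{3/2}$. For $l\ge0$, put

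$$E_{k,l}=\{Y\in B_m:2^{-l-1}<\|y_k\|\le2^{-l}\}.$$

The change-of-variables formula and (17) give

$$2^{-3(l+1)/2}\,|E_{k,l}|\le|F^k(E_{k,l})|\le C4^{-l}.$$

Summing over the scales, we obtain a constant $C'$, independent of $k$ and $l$, such that

$$\big|\{Y\in B_m:\|y_k\|\le2^{-l}\}\big|\le C'2^{-l/2}.$$

Since $y_k\to0$ on $B_m$, Fatou's lemma gives $|B_m|\le C'2^{-l/2}$ for every $l$. Hence $|B_m|=0$.

*Preimages of null sets are null.* We use a device familiar from the theory of saddle avoidance (see e.g. [8]). For fixed $i$ and $Y\in\Omega$, the determinant $\det DF_i=\det(I-\theta D(h_id))$ vanishes for at most $N$ values of $\theta$. Since Lebesgue measure is $\sigma$-finite, the set $\{\det DF_i=0\}$ has positive measure for at most countably many $\theta$. Exclude these values for all $i$. Each $F_i$ is then a local diffeomorphism outside a null set, so the preimage under $F$ of a null set is null. By (18), $|B|=0$. □

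**Remark 1.** The hypothesis $n\le N$, which is also the standing hypothesis of [4], cannot be removed by any choice of scale factors. Take $J_i=\frac12\|Y-P_i\|^2$, where the $P_i$ are the $N+1$ vertices of a simplex, repeated if $n>N+1$. The proper points form the interior of the simplex. At the end of a step we have $(g_i,\omega)\ge0$ for all $i$, which is impossible at an interior point when $\omega\ne0$. An orbit started outside the simplex therefore never enters this open set, and cannot converge to a point of it.

**Remark 2.** Damping cannot be removed either. Let $J_1=\frac12\|Y\|^2$ and $J_2=J_1-\psi(Y_1)$, where $\psi$ is smooth, $0\le\psi''\le\frac12$, $\psi=0$ on $[1,\infty)$ and $\psi'(0)<0$. On the half-space $Y_1>1$, both gradients equal $Y$. Whatever the scale factors, the undamped step lands exactly at $0$, which is improper. After adding a positive constant to both criteria, this example also shows why Corollary 2.3 is restricted to infinite sequences.

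**Remark 3.** When $u_1\to0$ at $P$, no anisotropy is small enough to be safe. This happens without normalization, under (b) if $J_1(P)>0$, and under (c) if $J_1(P)=0$. Take $n=2$, $\theta=1$, $J_2(P)>0$, and $J_1$ quadratic with the Hessian of Proposition 2.2, for any $\kappa>1$. Near $P$, if $\phi\in[\pi/6,\pi/3]$, then (1) gives $\omega=u_1$. The iteration is then steepest descent for $J_1$: it replaces $\phi$ by $\pi/2-\phi$ and converges to $P$. Formula (c) was motivated in [4] by criteria tending to $0$, yet it protects against this behaviour when the minimum is positive, and can fail when the minimum is $0$.

**Remark 4.** In Theorem 2.7, a factor $\theta$ drawn once from a continuous distribution on $(0,1)$ is almost surely admissible. The theorem gives no lower bound on the limiting multipliers, and its proof does not extend to $p\ge1$. The equality case $\kappa=4R^2-1$ of Theorem 2.1 is not decided here.
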